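\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{mainagain}{Theorem \ref{t:main}}
\newtheorem*{literalagain}{Proposition \ref{p:literal}}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\renewcommand{\phi}{\varphi}
\renewcommand{\Pr}{\mathrm{Pr}}
\newcommand{\We}{\mathrm{w}}
\newcommand{\ob}{\mathit{ob}}
\newcommand{\true}{\mathit{true}}
\newcommand{\Phih}{\Phi_{\mathsf h}}
\newcommand{\Phio}{\Phi_{\mathsf o}}
\newcommand{\cE}{\mathcal E}
\newcommand{\Lang}{\mathcal L^{\textit{fo-ev}}(\Phih,\Phio)}
\newcommand{\AX}{\mathbf{AX}}
\newcommand{\ax}[1]{\textup{\textbf{#1}}}
\newcommand{\ext}[1]{[\![#1]\!]}
\newcommand{\rimp}{\Rightarrow}

\title{A Short Completeness Proof for the Logic of Evidence}
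\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of soundness and completeness for Halpern and Pucella's logic of evidence, with finitely many hypotheses and observations and unrestricted quantification over the reals. The proof treats probability terms as unknowns and derives no normal form inside the axiom system. Its only external ingredient is Tarski's theorem on real closed fields, which the original proof also uses. The theorem needs two conventions that the original proof adopts tacitly: hypotheses are exclusive and exhaustive inside probability terms, and the posterior is arbitrary when updating would divide by zero. We show that the statement as printed fails without them.
\end{abstract}

\section{Introduction}

Suppose that a coin is known to be fair or double-headed, and that one toss comes up heads. This outcome lends weight $2/3$ to the double-headed coin and $1/3$ to the fair one. An observer who gave the double-headed coin probability $\alpha$ should now give it probability $2\alpha/(1+\alpha)$. What does it take to prove this formally? We write down a few equations relating priors, weights, and posteriors, and then do algebra. The algebra makes no use of the fact that the unknowns are probabilities. Can every valid statement about evidence be proved in the same way?

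Halpern and Pucella (2003, 2006) designed a logic in which the question can be made precise. The main result of their journal paper, which we call HP, is a sound and complete axiomatization (HP, Theorem~4.1). Their proof adapts the reduction to real closed fields of Fagin, Halpern, and Megiddo (1990). It first shows that every hypothesis formula has a provably equivalent normal form, and then, by induction, that its probability is provably a sum of probabilities of single hypotheses. Next it encodes satisfiability in real arithmetic, using five families of variables, seven constraint formulas, and a characterization of weight functions. Finally, a refutation of the encoding has to be converted into a refutation of the original formula. The correctness of the encoding and this conversion are left to the reader.

Later work has studied other proof systems. Perovi\'c et al.\ (2008) give a strongly complete system for polynomial weight formulas, and Doder et al.\ (2010) give one for a temporal logic that can model evidence. Sernadas, Rasga, and Sernadas (2017) axiomatize a propositional probability logic by way of real closed fields, with a real variable for the probability of each formula. Ibeling et al.\ (2023) treat quantifier-free polynomial comparisons by a normal form followed by the Positivstellensatz. For the system of HP itself, we know of no proof other than the original.

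In this paper we prove completeness in the way that the coin suggests. Given a valid formula $\phi$, we write down a finite conjunction $\theta$ of axioms. We check that $\theta\rimp\phi$ is true whatever real numbers its probability and evidence terms denote, and whatever truth values its primitive propositions have. Any formula with this property has a three-line derivation, so $\phi$ follows by modus ponens. The two normal-form lemmas are not needed. The axioms themselves serve as the constraints, so there is no separate encoding to verify and undo. We keep from the earlier work the appeal to real closed fields, the use of variables for probabilities, and HP's formula for recovering likelihoods from weights.

The statement of the theorem needs care at two points. The axiom that equivalent formulas are equally probable must take into account that exactly one hypothesis holds. Also, the posterior must be left unconstrained when the observation is impossible according to the prior; alternatively, that case can be excluded by one more axiom. HP's proof relies on both conventions, although their definitions state neither. With the conventions in place we prove the theorem for the whole language and all finite nonempty sets of hypotheses and observations. Without them it is false, already for two hypotheses and two observations.

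Section~\ref{s:evidence} recalls weights of evidence, and Section~\ref{s:logic} the logic. Section~\ref{s:axioms} gives the axioms and the theorem. Section~\ref{s:literal} explains why the two conventions are needed. All the proofs are in the appendix.

\section{Measures of Evidence}\label{s:evidence}

We use the same measure of evidence as HP. It is due to Shafer (1982), and was studied by Walley (1987) and by Halpern and Fagin (1992).

Fix disjoint, finite, nonempty sets $\Phih=\{h_1,\dots,h_m\}$ of hypotheses and $\Phio=\{\ob_1,\dots,\ob_n\}$ of observations. An \emph{evidence space} $\cE$ gives each hypothesis $h$ a probability measure $\mu_h$ on $\Phio$, in such a way that $\sum_h\mu_h(\ob)>0$ for each $\ob$. The \emph{weight} of $\ob$ for $h$ is
\begin{equation}\label{e:weight}
w_\cE(\ob,h)=\frac{\mu_h(\ob)}{\sum_{h'}\mu_{h'}(\ob)}.
\end{equation}

Weights turn priors into posteriors. Given a probability measure $\mu$ on $\Phih$ and an observation $\ob$, call a probability measure $\nu$ on $\Phih$ a \emph{posterior} for $\mu$, $\ob$, and $\cE$ if
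\begin{equation}\label{e:update}
\mu(h)\,w_\cE(\ob,h)=\nu(h)\sum_{h'}\mu(h')\,w_\cE(\ob,h')
\qquad\text{for all }h\in\Phih.
\end{equation}
If the sum is positive, there is exactly one posterior. It is the measure $\mu\oplus w_\cE(\ob,\cdot)$ given by Dempster's Rule of Combination, as in HP. If the sum is zero, Dempster's Rule is undefined, and every $\nu$ satisfies \eqref{e:update}.

\begin{example}
Let $F$ and $D$ stand for the fair and the double-headed coin. Then $w_\cE(\mathit{heads},D)=2/3$, and for $\mu(D)=\alpha$ equation \eqref{e:update} gives $\nu(D)=2\alpha/(1+\alpha)$. If instead $\mu(D)=1$ and the coin shows tails, the sum in \eqref{e:update} is zero. The observer has seen something that she considered impossible, and the rule does not say what she should now believe.
\end{example}

\section{Reasoning about Evidence}\label{s:logic}

The members of $\Phih$ and $\Phio$ serve as primitive propositions. A \emph{hypothesis formula} $\rho$ is built from $\Phih$ with $\neg$ and $\land$. It denotes a set $\ext\rho\subseteq\Phih$, where
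\[
\ext h=\{h\},\qquad \ext{\neg\rho}=\Phih\setminus\ext\rho,\qquad
\ext{\rho_1\land\rho_2}=\ext{\rho_1}\cap\ext{\rho_2}.
\]
The other connectives are the usual abbreviations, and $\true$ stands for $h_1\lor\neg h_1$. Every subset of $\Phih$ is denoted by some formula: take the disjunction of its members, or $\neg\true$ for the empty set.

The \emph{basic terms} are $\Pr^0(\rho)$, $\Pr(\rho)$, and $\We(\ob,h)$. They stand for the prior, the posterior, and the weight of evidence. A \emph{polynomial term} is a sum of products of integers, variables, and basic terms. The atomic formulas of the language $\Lang$ are the primitive propositions and the inequalities $p\ge c$, with $p$ a polynomial term and $c$ an integer. Formulas are built from these with $\neg$, $\land$, and $\forall x$. Other comparisons, and $\exists x$, are abbreviations. A formula with no primitive propositions and no basic terms is \emph{arithmetic}; it can be interpreted in any ordered field.

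An \emph{evidential world} is a tuple $W=(h,\ob,\mu,\cE,\nu)$ consisting of a hypothesis, an observation, a probability measure on $\Phih$, an evidence space, and a posterior for $\mu$, $\ob$, and $\cE$. It is \emph{regular} if the sum in \eqref{e:update} is positive. HP list only the first four components. These determine the fifth in a regular world, and the regular worlds are exactly those at which HP's semantics for $\Pr$ is defined.

At $W$, the true primitive propositions are $h$ and $\ob$. The terms $\Pr^0(\rho)$, $\Pr(\rho)$, and $\We(\ob',h')$ have the values $\mu(\ext\rho)$, $\nu(\ext\rho)$, and $w_\cE(\ob',h')$. A valuation $v$ gives real values to the variables, and $(W,v)\models\phi$ is then defined as in first-order logic, with quantifiers ranging over $\mathbb R$. A formula is \emph{valid} in a class of worlds if it holds at each of them under every valuation.

\section{Axiomatizing Evidence}\label{s:axioms}

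We keep HP's names for the axioms of their system $\AX$. The first group deals with logic and arithmetic. Primitive propositions count here as predicate symbols with no arguments.
\begin{description}
\item[Taut.] Every substitution instance of a validity of first-order logic with equality.
\item[RCF.] Every instance of an arithmetic formula that holds in all real closed fields.
\item[MP.] From $\phi$ and $\phi\rimp\psi$ infer $\psi$.
\end{description}
We call the remaining axioms \emph{proper}. Four of them single out one hypothesis and one observation.
\begin{description}
\item[H1, O1.] $h_1\lor\dots\lor h_m$ \quad and \quad $\ob_1\lor\dots\lor\ob_n$.
\item[H2, O2.] $h_i\rimp\neg h_j$ \quad and \quad $\ob_i\rimp\neg\ob_j$, \quad for $i\ne j$.
\end{description}
The next four describe the prior. Axioms \ax{Po1}--\ax{Po4} are the same with $\Pr$ in place of $\Pr^0$.
\begin{description}
\item[Pr1.] $\Pr^0(\true)=1$.
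\item[Pr2.] $\Pr^0(\rho)\ge0$.
\item[Pr3.] $\Pr^0(\rho_1\land\rho_2)+\Pr^0(\rho_1\land\neg\rho_2)=\Pr^0(\rho_1)$.
\item[Pr4.] $\Pr^0(\rho_1)=\Pr^0(\rho_2)$, \quad whenever $\ext{\rho_1}=\ext{\rho_2}$.
\end{description}
The side condition of \ax{Pr4} says that $\rho_1$ and $\rho_2$ are propositionally equivalent given \ax{H1} and \ax{H2}; we return to it in Section~\ref{s:literal}. The last four axioms describe the weights.
\begin{description}
\item[E1.] $\We(\ob,h)\ge0$.
\item[E2.] $\sum_h\We(\ob,h)=1$.
\item[E3.] $\ob\rimp\bigl(\Pr^0(h)\We(\ob,h)=\sum_{h'}\Pr(h)\Pr^0(h')\We(\ob,h')\bigr)$.
\item[E4.] $\exists x_1\dots\exists x_n\bigl(\bigwedge_i x_i>0\ \land\ \bigwedge_h\sum_i\We(\ob_i,h)x_i=1\bigr)$.
\end{description}
The following formula is not part of $\AX$. It holds exactly at the regular worlds.
\begin{description}
\item[Reg.] $\bigwedge_{\ob}\bigl(\ob\rimp\sum_h\Pr^0(h)\We(\ob,h)>0\bigr)$.
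\end{description}

\begin{theorem}\label{t:main}
The system $\AX$ is sound and complete for $\Lang$ with respect to the evidential worlds of Section~\ref{s:logic}. The system $\AX+\ax{Reg}$ is sound and complete with respect to the regular ones.
\end{theorem}

The proof rests on one definition. An \emph{assignment} $s$ gives an arbitrary truth value to each primitive proposition, and an arbitrary real number to each variable and each basic term. Formulas are evaluated under $s$ as in first-order logic over $\mathbb R$, with each basic term treated as an indivisible constant. Nothing requires $s$ to be coherent. It may give the value $-7$ to $\Pr(h)$ and the value $5$ to $\Pr(h\land h)$.

There are then two steps. A formula that is true under all assignments is provable without the proper axioms (Lemma~\ref{l:arith}). For each $\phi$, finitely many proper axioms force an assignment to agree with an evidential world on everything that $\phi$ mentions (Lemma~\ref{l:world}). The saving comes in the second step, where we reason about numbers rather than derivations. Under an assignment, \ax{Pr4} says that $\Pr^0$ is a function of sets, and \ax{Pr1}--\ax{Pr3} are the definition of a probability measure. This observation replaces Lemmas~A.2 and~A.3 of HP.

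The first step uses the theorem of Tarski (1951) that \emph{a first-order sentence in the language of ordered rings that is true in $\mathbb R$ is true in every real closed field} (see also Marker, 2002, Corollary~3.3.16). As in HP, its only role is to certify that a true arithmetic sentence is an instance of \ax{RCF}.\footnote{This much is unavoidable, since Theorem~\ref{t:main} implies Tarski's theorem. In any real closed field, make $h_1$ and $\ob_1$ the true propositions, give $\Pr^0(\rho)$ and $\Pr(\rho)$ the value $|\ext\rho|/m$, and give each weight the value $1/m$. All the axioms hold, with $x_i=m/n$ in \ax{E4}. An arithmetic sentence that is true in $\mathbb R$ is valid, hence provable, hence true in that field.}

\section{Intended Versus Literal Readings}\label{s:literal}

Our definitions differ from the printed ones in two places. First, HP state \ax{Pr4} and \ax{Po4} for the case where $\rho_1\Leftrightarrow\rho_2$ is a propositional tautology. Let $\AX^-$ be the system in which this is taken literally, so that truth assignments making several hypotheses true, or none, are also considered. In the proof of their Lemma~A.3, HP apply these axioms to formulas that are equivalent only given \ax{H1} and \ax{H2}. Thus the system that they use is $\AX$.

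Second, HP take a world to be a quadruple $(h,\ob,\mu,\cE)$, and do not discuss a zero denominator in Dempster's Rule. Their encoding in real arithmetic requires only that the posterior be a probability measure satisfying \eqref{e:update}. Thus it describes the worlds of Section~\ref{s:logic}.

In each case the literal reading gives an incomplete system.

\begin{proposition}\label{p:literal}
Let $m=n=2$.
\begin{enumerate}
\item[(a)] The valid formula $\Pr^0(h_1\land h_2)=0$ is not provable in $\AX^-+\ax{Reg}$.
\item[(b)] There is a closed formula $\delta$, with no posterior terms, that holds at exactly one quadruple $(h,\ob,\mu,\cE)$, such that $\AX$ proves neither $\delta\rimp\Pr(h_1)=0$ nor $\delta\rimp\neg(\Pr(h_1)=0)$.
\end{enumerate}
\end{proposition}

If the quadruple in (b) is discarded, both implications become valid. If it is given a posterior by some fixed rule, one of them does. Either way, $\AX$ is incomplete for the resulting semantics. This is why the second half of Theorem~\ref{t:main} needs \ax{Reg}.

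\section{Conclusion}

Once the two conventions are made explicit, completeness for the logic of evidence reduces to a direct check: real numbers that satisfy finitely many of the proper axioms describe an evidential world. Every valid formula then follows from those axioms by first-order logic and a single instance of \ax{RCF}. We have considered only the logic of one observation, and make no claims about HP's complexity bounds or their extension to sequences of observations.

\appendix

\section{Proofs}

The first lemma is a form of the familiar principle that uninterpreted constants behave like universally quantified variables (compare the theorem on constants in Shoenfield, 1967).

\begin{lemma}\label{l:arith}
If $\psi$ is true under every assignment, then $\psi$ is provable from \ax{Taut}, \ax{RCF}, and \ax{MP}.
\end{lemma}

\begin{proof}
Obtain $\psi'$ from $\psi$ by replacing distinct basic terms by distinct new variables. For each way $\tau$ of giving truth values to the primitive propositions, obtain $\psi'_\tau$ from $\psi'$ by replacing the true ones by the tautology $0\ge0\lor\neg(0\ge0)$ and the false ones by its negation. Let $\sigma$ be the universal closure of the finite conjunction $\bigwedge_\tau\psi'_\tau$. We claim that
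\[
\sigma,\qquad \sigma\rimp\psi,\qquad \psi
\]
is a derivation.

The assumption on $\psi$ says that the arithmetic sentence $\sigma$ is true in $\mathbb R$. By Tarski's theorem, $\sigma$ is an instance of \ax{RCF}. Next, $\sigma\rimp\psi'$ is valid in first-order logic: any structure determines some $\tau$, and in that structure $\psi'$ is equivalent to $\psi'_\tau$, which follows from $\sigma$. Substituting the basic terms for the free occurrences of the new variables leaves $\sigma$ unchanged and turns $\psi'$ into $\psi$. So $\sigma\rimp\psi$ is an instance of \ax{Taut}. The last line follows by \ax{MP}.
\end{proof}

\begin{lemma}\label{l:world}
For every formula $\phi$ there is a finite conjunction $\theta$ of proper axioms such that each assignment satisfying $\theta$ agrees with some evidential world on all primitive propositions and on all basic terms of $\phi$.
\end{lemma}

\begin{proof}
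For each $A\subseteq\Phih$, fix a hypothesis formula $\rho_A$ with $\ext{\rho_A}=A$. Let $S$ be the finite set consisting of $\true$, the hypotheses, the arguments of $\Pr^0$ and $\Pr$ in $\phi$, and the formulas $\rho_A$, $\rho_A\land\rho_B$, and $\rho_A\land\neg\rho_B$ for $A,B\subseteq\Phih$. Let $\theta$ be the conjunction of the finitely many proper axioms in which every argument of $\Pr^0$ and $\Pr$ belongs to $S$. Suppose that $s$ satisfies $\theta$.

By \ax{H1}, \ax{H2}, \ax{O1}, and \ax{O2}, exactly one hypothesis $h^*$ and one observation $\ob^*$ are true under $s$.

Put $\mu(A)=s(\Pr^0(\rho_A))$. By \ax{Pr4}, we have $s(\Pr^0(\rho))=\mu(\ext\rho)$ for all $\rho\in S$. Hence \ax{Pr1}--\ax{Pr3} give, for all $A,B\subseteq\Phih$,
\[
\mu(\Phih)=1,\qquad \mu(A)\ge0,\qquad \mu(A\cap B)+\mu(A\setminus B)=\mu(A).
\]
That is, $\mu$ is a probability measure. In the same way, \ax{Po1}--\ax{Po4} give a probability measure $\nu$ with $s(\Pr(\rho))=\nu(\ext\rho)$ for all $\rho\in S$.

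Let $a_1,\dots,a_n>0$ be witnesses for \ax{E4} under $s$, and put\footnote{This formula is from the discussion preceding Theorem~2.4 of HP.}
\[
\mu_h(\ob_i)=a_i\,s(\We(\ob_i,h)).
\]
By \ax{E1} and \ax{E4}, each $\mu_h$ is a probability measure on $\Phio$. By \ax{E2}, we have $\sum_h\mu_h(\ob_i)=a_i>0$. So the measures $\mu_h$ form an evidence space $\cE$, and \eqref{e:weight} gives $w_\cE(\ob_i,h)=s(\We(\ob_i,h))$.

The instances of \ax{E3} for $\ob^*$ now state that $\nu$ satisfies \eqref{e:update} for $\mu$, $\ob^*$, and $\cE$. Thus $(h^*,\ob^*,\mu,\cE,\nu)$ is the required world.
\end{proof}

\begin{mainagain}
The system $\AX$ is sound and complete for $\Lang$ with respect to the evidential worlds of Section~\ref{s:logic}. The system $\AX+\ax{Reg}$ is sound and complete with respect to the regular ones.
\end{mainagain}

\begin{proof}
For soundness, note that \ax{Taut} and \ax{RCF} hold under every assignment, and that \ax{MP} preserves truth under an assignment. In particular, this is so for the assignment given by a world and a valuation. At a world, \ax{H1}, \ax{H2}, \ax{O1}, and \ax{O2} hold by definition, and \ax{Pr1}--\ax{Pr4} and \ax{Po1}--\ax{Po4} hold because $\mu$ and $\nu$ are probability measures. Axioms \ax{E1} and \ax{E2} follow from \eqref{e:weight}, and \ax{E3} from \eqref{e:update}. For \ax{E4}, take $x_i=\sum_h\mu_h(\ob_i)$.

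For completeness, let $\phi$ be valid, and take $\theta$ from Lemma~\ref{l:world}. Suppose that an assignment $s$ satisfies $\theta$. Let $W$ be a world given by that lemma, and let $v$ be the restriction of $s$ to the variables. Then $(W,v)\models\phi$, and $s$ interprets every symbol of $\phi$ as $(W,v)$ does, so $s$ satisfies $\phi$. Thus $\theta\rimp\phi$ is true under every assignment, and it is provable by Lemma~\ref{l:arith}. Since $\theta$ is a conjunction of axioms, $\phi$ is provable by \ax{Taut} and \ax{MP}.

Finally, \ax{Reg} holds exactly at the regular worlds, so $\AX+\ax{Reg}$ is sound for them. If $\phi$ is valid in the regular worlds, then $\ax{Reg}\rimp\phi$ is valid in all worlds and hence provable in $\AX$. So $\phi$ is provable in $\AX+\ax{Reg}$.
\end{proof}

The remaining proof concerns only the literal readings, and plays no part in Theorem~\ref{t:main}.

\begin{literalagain}
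Let $m=n=2$.
\begin{enumerate}
\item[(a)] The valid formula $\Pr^0(h_1\land h_2)=0$ is not provable in $\AX^-+\ax{Reg}$.
\item[(b)] There is a closed formula $\delta$, with no posterior terms, that holds at exactly one quadruple $(h,\ob,\mu,\cE)$, such that $\AX$ proves neither $\delta\rimp\Pr(h_1)=0$ nor $\delta\rimp\neg(\Pr(h_1)=0)$.
\end{enumerate}
\end{literalagain}

\begin{proof}
(a) The formula is valid because $\ext{h_1\land h_2}=\emptyset$. Define an assignment $s$ as follows. The true propositions are $h_1$ and $\ob_1$, every weight is $1/2$, and $s(\Pr(\rho))=|\ext\rho|/2$. Let $s(\Pr^0(\rho))$ be $1$ if $\rho$ comes out true when both $h_1$ and $h_2$ are taken to be true, and $0$ otherwise.

The axioms on hypotheses and observations hold under $s$, as do \ax{E1}, \ax{E2}, and the probability axioms of $\AX^-$. The sum in \ax{Reg} is $1$, both sides of the equation in \ax{E3} are $1/2$, and \ax{E4} holds with $x_1=x_2=1$. Hence every theorem of $\AX^-+\ax{Reg}$ is true under $s$. But $s(\Pr^0(h_1\land h_2))=1$.

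(b) Let $\delta$ be
\[
h_1\land\ob_1\land\Pr^0(h_2)=1\land\We(\ob_1,h_1)=1\land\We(\ob_2,h_2)=1.
\]
The first three conjuncts fix $h$, $\ob$, and $\mu$. The last two hold exactly when $\mu_{h_2}(\ob_1)=\mu_{h_1}(\ob_2)=0$, which fixes $\cE$. For this quadruple the sum in \eqref{e:update} is $0\cdot1+1\cdot0=0$, so every $\nu$ extends it to an evidential world. The first implication fails when $\nu(h_1)=1$, and the second when $\nu(h_1)=0$. By soundness, neither is provable.
\end{proof}

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{2em}\setlength{\itemindent}{-2em}\setlength{\itemsep}{1pt}}

\item Doder, D., Markovi\'c, Z., Ognjanovi\'c, Z., Perovi\'c, A., \& Ra\v{s}kovi\'c, M. (2010). A probabilistic temporal logic that can model reasoning about evidence. In \emph{Foundations of Information and Knowledge Systems (FoIKS 2010)}, Lecture Notes in Computer Science. Springer.

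\item Fagin, R., Halpern, J. Y., \& Megiddo, N. (1990). A logic for reasoning about probabilities. \emph{Information and Computation}, 87, 78--128.

\item Halpern, J. Y., \& Fagin, R. (1992). Two views of belief: Belief as generalized probability and belief as evidence. \emph{Artificial Intelligence}, 54, 275--317.

\item Halpern, J. Y., \& Pucella, R. (2003). A logic for reasoning about evidence. In \emph{Proc.\ 19th Conference on Uncertainty in Artificial Intelligence}, pp.~297--304. arXiv:1407.7185.

\item Halpern, J. Y., \& Pucella, R. (2006). A logic for reasoning about evidence. \emph{Journal of Artificial Intelligence Research}, 26, 1--34. arXiv:cs/0405098.

\item Ibeling, D., Icard, T., Mierzewski, K., \& Moss\'e, M. (2023). Probing the quantitative-qualitative divide in probabilistic reasoning. arXiv:2307.05659.

\item Marker, D. (2002). \emph{Model Theory: An Introduction}. Springer.

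\item Perovi\'c, A., Ognjanovi\'c, Z., Ra\v{s}kovi\'c, M., \& Markovi\'c, Z. (2008). A probabilistic logic with polynomial weight formulas. In \emph{Foundations of Information and Knowledge Systems (FoIKS 2008)}, Lecture Notes in Computer Science 4932, pp.~239--252. Springer.

\item Sernadas, A., Rasga, J., \& Sernadas, C. (2017). On probability and logic. \emph{Portugaliae Mathematica}, 74(4), 267--313. arXiv:1601.02915.

\item Shafer, G. (1982). Belief functions and parametric models. \emph{Journal of the Royal Statistical Society, Series B}, 44, 322--352.

\item Shoenfield, J. R. (1967). \emph{Mathematical Logic}. Addison-Wesley.

\item Tarski, A. (1951). \emph{A Decision Method for Elementary Algebra and Geometry} (2nd ed.). University of California Press.

\item Walley, P. (1987). Belief function representations of statistical evidence. \emph{Annals of Statistics}, 15(4), 1439--1465.

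\end{list}

\end{document}
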